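\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumerate}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\sxc}{sxc}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\psd}[1]{\mathbb{S}^{#1}_+}
\newcommand{\fw}[2]{(\mathbb{S}^{#1}_+)_{#2}}
\newcommand{\clq}[2]{\mathsf{P}^{#1}_{#2}}
\newcommand{\tp}{{\scriptscriptstyle\mathsf{T}}}

\begin{document}
\title{Optimal Formulations of Higher-Order Cone Programs}
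\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The $k$th order cone of $d\times d$ matrices, also called the factor-width-$k$ cone, is defined by $\binom dk$ semidefinite constraints of order $k$. We show that auxiliary variables cannot substantially shorten this description. For fixed $k$, every semidefinite lift of the cone, or of a close constant-accuracy approximation to it, has size at least $c_k(d/\log d)^k$. For $k=d^{o(1)}$ the smallest exact lift has size $\binom dk^{1+o(1)}$. We also obtain the optimal exponent for the $k$-clique polytope, for sums of squares of $k$-term polynomials, and for several other higher-order cones. For small blocks we prove an exact result: if any cone between the $k$th order cone and the semidefinite cone has a lift with blocks of orders $s_1,\dots,s_m$, then $\sum_i\binom{s_i}k\ge\binom dk$.
\end{abstract}
\maketitle

\section{Introduction}

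We will determine how large a semidefinite program has to be in order to express a higher-order cone constraint. Ding and Lim \cite{DL}, extending the work of Ahmadi and Majumdar \cite{AM}, placed a family of $k$th order cone programs ($k$OCP) between LP, SOCP and SDP. The underlying cone $\fw dk$ consists of the sums of positive semidefinite matrices supported on $k\times k$ principal submatrices. Its description has small blocks, but it has $\binom dk$ of them, although the cone has dimension only $\binom{d+1}2$. Whether $k$OCP is a cheap substitute for SDP depends on whether this description can be compressed. We show that it essentially cannot:
\begin{enumerate}[\upshape (i)]
\item for fixed $k$, the smallest semidefinite lift of $\fw dk$, with blocks of any orders, has size $d^{k-o(1)}$, and this remains true if a small constant error is allowed (Theorems~\ref{thm:size} and~\ref{thm:robust});
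\item for $k=d^{o(1)}$, the smallest lift has size $\binom dk^{1+o(1)}$, as does that of the convex hull of the $k$-cliques of a complete graph on $d$ vertices (Theorem~\ref{thm:size});
\item with blocks of order at most $k$, not one of the $\binom dk$ blocks can be saved, even if $\fw dk$ may be replaced by any larger subcone of $\psd d$; with blocks of order at most $s$, covering designs are asymptotically optimal (Theorem~\ref{thm:blocks} and Corollary~\ref{cor:design});
\item the defining formulations also have the optimal exponent for the polynomial, Hermitian and nuclear norm cones of \cite{DL}, and for the completely positive ones with $k\le4$ (Theorems~\ref{thm:sos} and~\ref{thm:other}).
\end{enumerate}
The best exponent in (i) that we can extract from earlier work is about $k/4$, and the Boolean quadratic functions behind that bound cannot give more than $k/2+1$. Our main new ingredient is a nonnegative quadratic on a lattice, built from a Zykov graph, that gives the full exponent $k$. We compare each result with the literature after stating it.

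\subsection*{Notations}
The real symmetric $d\times d$ matrices form the space $\mathbb S^d$, with $\langle X,Y\rangle=\tr(XY)$, and $\psd d$ is its positive semidefinite cone. The dual of a cone $K$ is $K^*$. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices, and $\Diag(X)$ is the diagonal part of $X$. By $\binom{[d]}k$ we mean the family of $k$-element subsets of $[d]=\{1,\dots,d\}$. For such a subset $S$, the space $\R^S\subseteq\R^d$ consists of the vectors supported on $S$, the indicator vector of $S$ is $\one_S$, and $x_S$ lists the entries $x_i$, $i\in S$, in order of their indices. The all-ones vector is $\one$.

The torus $\T^N=(\R/2\pi\Z)^N$ carries its flat metric and its Haar probability measure, and balls are closed. The Fourier transform of $h\in\ell^1(\Z^N)$ is $\hat h(\theta)=\sum_wh(w)\exp(-\mathrm i\,\theta^\tp w)$. Logarithms are natural.

\section{Semidefinite lifts}

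For $J\subseteq\binom{[d]}k$, the \emph{$k$th order cone with index set $J$} is the convex cone $\fw dk(J)$ generated by the matrices $uu^\tp$ with $u\in\R^S$, $S\in J$. We omit $J$ when $J=\binom{[d]}k$; the members of $\fw dk$ are the matrices of factor width at most $k$ \cite{BCPT}. The dual cone consists of the matrices whose principal submatrices indexed by $J$ are positive semidefinite.

\begin{definition}
A \emph{lift} of a convex set $K$ with \emph{block orders} $s_1,\dots,s_m\ge1$, where $m\ge1$, is a representation
\[
K=\pi\bigl(\mathcal L\cap(\psd{s_1}\times\dots\times\psd{s_m})\bigr)
\]
with $\mathcal L$ an affine subspace and $\pi$ a linear map. Its \emph{size} is $s_1+\dots+s_m$. The least size of a lift is the \emph{semidefinite extension complexity} $\sxc(K)$.
\end{definition}

Linear and second-order cone formulations correspond to $s_i=1$ and $s_i\le2$. Taking a linear image, or intersecting with an affine subspace, does not increase $\sxc$. The definition of $\fw dk$ is itself a lift, so
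\begin{equation}\label{eq:upper}
\sxc\bigl(\fw dk\bigr)\le k\binom dk .
\end{equation}

We need the following form of the factorization theorem of Yannakakis \cite{Yan} and Gouveia, Parrilo and Thomas \cite{GPT}. Its short proof is in the Appendix.

\begin{lemma}\label{lem:factor}
Suppose a nonempty convex set $K\subseteq\mathbb S^d$ has a lift with block orders $s_1,\dots,s_m$. Then there are semialgebraic maps $A_i,B_i$ with values in $\psd{s_i}$ such that
\[
\langle X,Y\rangle-\inf_{X'\in K}\langle X',Y\rangle=\sum_{i=1}^m\langle A_i(X),B_i(Y)\rangle
\]
for all $X\in K$ and all $Y$ for which the infimum is finite. If $K$ is a cone and $Y\in K^*$, the infimum is zero.
\end{lemma}

The \emph{$k$-clique polytope} is $\clq dk\coloneqq\conv\{\one_S\one_S^\tp:S\in\binom{[d]}k\}$. It is a slice of the $k$th order cone.

\begin{prop}\label{prop:slice}
If $K$ is convex and $\clq dk\subseteq K\subseteq\fw dk$, then
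\[
\clq dk=\{X\in K:\tr(X)=k,\ \one^\tp X\one=k^2\}.
\]
In particular, $\sxc(K)\ge\sxc(\clq dk)$.
\end{prop}
\begin{proof}
The vertices of $\clq dk$ satisfy both equations. For $u\in\R^S$ we have $(\one^\tp u)^2\le k\|u\|^2$, with equality only for multiples of $\one_S$. So a matrix in $\fw dk$ with $\one^\tp X\one=k\tr(X)$ is a nonnegative combination of the matrices $\one_S\one_S^\tp$. If $\tr(X)=k$, the coefficients sum to one.
\end{proof}

\section{Positive semidefinite cone}

\subsection{Lifts with small blocks}
A user of $k$OCP would accept any inner approximation of $\psd d$ that is at least as large as $\fw dk$. Our first theorem applies to all of these, and to the corresponding outer approximations.

\begin{theorem}\label{thm:blocks}
Let $2\le k\le d$ and $J\subseteq\binom{[d]}k$. Let $K$ be a convex cone with
\[
\fw dk(J)\subseteq K\subseteq\psd d\qquad\text{or}\qquad\psd d\subseteq K\subseteq\bigl(\fw dk(J)\bigr)^*.
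\]
Then the block orders of every lift of $K$ satisfy
\[
\sum_{i=1}^m\binom{s_i}k\ge|J| .
\]
\end{theorem}
\begin{proof}
In either case, apply Lemma~\ref{lem:factor} to the pairs $uu^\tp$, $yy^\tp$ and take square roots of the factors. We obtain $G_i(u),R_i(y)\in\psd{s_i}$, with $R_i$ semialgebraic, such that
\begin{equation}\label{eq:square}
(u^\tp y)^2=\sum_{i=1}^m\|G_i(u)R_i(y)\|^2\qquad\text{for all }u\in\bigcup_{S\in J}\R^S,\ y\in\R^d .
\end{equation}
By cell decomposition \cite[Chapter~7]{vdD} there is a point $v\in\R^d$, with no zero entry, near which each $R_i$ is continuously differentiable and is either nowhere zero or identically zero. Let $E_S=\R^S\cap v^\perp$. Fix a countable set $U$ of nonzero vectors of $\bigcup_{S\in J}E_S$ that contains a dense subset of each $E_S$.

Let $u\in U$. By \eqref{eq:square}, the map $y\mapsto G_i(u)R_i(y)$ vanishes on the hyperplane $u^\perp$, which contains $v$. Its derivative at $v$ is therefore $h\mapsto(u^\tp h)\Gamma_i(u)$ for some matrix $\Gamma_i(u)$. Putting $y=v+\tau u$ in \eqref{eq:square}, dividing by $\tau^2$ and letting $\tau\to0$ gives
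\begin{equation}\label{eq:gamma}
\sum_{i=1}^m\|\Gamma_i(u)\|^2=1 .
\end{equation}
As $U$ is countable, we can choose $c_i\in\R^{s_i}$ outside the kernels of all nonzero matrices $\Gamma_i(u)$, $u\in U$. Let $T_i\in\R^{s_i\times d}$ be the Jacobian of $y\mapsto R_i(y)c_i$ at $v$, and put
\[
V_i\coloneqq\{T_i^\tp a:R_i(v)a=0\}\subseteq\R^d .
\]
Then $\dim V_i\le s_i-1$, because either $R_i(v)\ne0$ or $T_i=0$. For $u\in U$ we have
\[
G_i(u)R_i(v)=0,\qquad G_i(u)T_i=\Gamma_i(u)c_i\,u^\tp .
\]
If $\Gamma_i(u)\neq0$, then a row in which $\Gamma_i(u)c_i$ is nonzero shows that $u\in V_i$. By \eqref{eq:gamma}, $U\subseteq\bigcup_iV_i$. This union is closed, so it contains every $E_S$. A real vector space is not a finite union of proper subspaces, so each $E_S$, $S\in J$, lies in a single $V_i$.

It remains to show that $V_i$ contains $E_S$ for at most $\binom{s_i}k$ sets $S$. Call $p,q\in[d]$ equivalent if $e_p/v_p-e_q/v_q\in V_i$, where $e_1,\dots,e_d$ is the standard basis. Let $n_1,n_2,\dots$ be the sizes of the equivalence classes. These differences span a space of dimension $\sum_l(n_l-1)$, so $\sum_l(n_l-1)\le s_i-1$. If $E_S\subseteq V_i$, then $S$ lies in one class. For $k\ge2$ we have $\binom ak+\binom bk\le\binom{a+b-1}k$, as one sees from two sets that share one point. Hence $\sum_l\binom{n_l}k\le\binom{s_i}k$.
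\end{proof}

\begin{corollary}\label{cor:design}
Let $2\le k\le s\le d$.
\begin{enumerate}[\upshape (i)]
\item Among lifts of $\fw dk(J)$ with blocks of order at most $k$, the least number of blocks of order $k$ is exactly $|J|$, however many smaller blocks are used.
\item The least number of blocks of order at most $s$ that suffice to lift some cone between $\fw dk$ and $\psd d$ is $(1+o(1))\binom dk/\binom sk$ for fixed $k,s$ and $d\to\infty$. It equals $\binom dk/\binom sk$ whenever a Steiner system with these parameters exists.
\end{enumerate}
\end{corollary}
\begin{proof}
Theorem~\ref{thm:blocks} gives the lower bounds, and the definition of the cone attains the one in (i). If every $k$-set lies in a member of $J'\subseteq\binom{[d]}s$, then $\fw dk\subseteq\fw ds(J')\subseteq\psd d$. R\"odl \cite{Rod} proved that such families exist with $|J'|=(1+o(1))\binom dk/\binom sk$. A Steiner system is such a family with $|J'|=\binom dk/\binom sk$.
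\end{proof}

For $k=d$, Theorem~\ref{thm:blocks} says that $\psd k$ has no lift with smaller blocks. This is due to Fawzi \cite{Faw} for $k=3$ and to Averkov \cite{Ave} in general. Those results bound the largest block but do not count blocks. Song and Parrilo \cite{SP} count blocks in constant-factor approximations of $\psd d$, without matching upper bounds. The idea of studying a lift at a generic point where its factors are smooth is Scheiderer's \cite{Sch}.

\subsection{Lifts with arbitrary blocks}
The cone $\psd d$ satisfies the hypothesis of Theorem~\ref{thm:blocks} and has a lift of size $d$. That theorem therefore leaves open whether $\fw dk$ has a small lift with a few large blocks. Our main result rules this out.

\begin{theorem}\label{thm:size}
For every integer $L\ge1$ there is a constant $C_L$ such that, for all $2\le k\le d$,
\begin{equation}\label{eq:main}
\sxc\bigl(\fw dk\bigr)\ge\sxc(\clq dk)\ge\Bigl(\frac d{k^{C_L}\log d}\Bigr)^{k+1-\lceil k/L\rceil}.
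\end{equation}
Consequently, for $K=\fw dk$ and for $K=\clq dk$:
\begin{enumerate}[\upshape (i)]
\item $c_k(d/\log d)^k\le\sxc(K)\le k\binom dk$, where $c_k>0$ depends only on $k$;
\item $\sxc(K)=\binom dk^{1+o(1)}$ if $d\to\infty$ and $2\le k\le d^{o(1)}$.
\end{enumerate}
\end{theorem}

The closest earlier result is the bound of Lee, Raghavendra and Steurer \cite[Theorem~1.8]{LRS} for matrices of the form $f(x_S)$. With Grigoriev's knapsack function \cite{Gri} it gives $\sxc(\clq dk)\ge c_k(d/\log d)^{(k-1)/4}$ for odd $k$. The recent methods of Kothari and Lin \cite{KL} and of Pelleriti and Pokutta \cite{PP} give exponential lower bounds for many polytopes, but not the sharp constant in the exponent. Moreover, every nonnegative quadratic $f$ on $\{0,1\}^k$ is a sum of squares of polynomials of degree at most $k/2+1$ \cite{FSP}. So the matrix $f(x_S)$ of such a function can never give an exponent above $k/2+1$.

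Letting $k$ grow slowly in (ii) produces $0/1$ polytopes with $n$ vertices, dimension $n^{o(1)}$ and semidefinite extension complexity $n^{1-o(1)}$. Kwan, Sauermann and Zhao \cite[Theorem~1.4]{KSZ} found polytopes with this behavior for linear lifts.

We do not know whether the logarithm in (i) can be removed, or whether (ii) holds for larger $k$. The constants $C_L$ come from a compactness argument and are not explicit.

The proof has two ingredients, which we state after a definition.

\begin{definition}
Let $\mu$ be a probability measure on a countable set $\Omega$, with every point of positive mass. Expectations on $\Omega^n$ refer to the product measure. A function on $\Omega^n$ has \emph{degree at most $t$} if it is a finite sum of bounded functions, each depending on at most $t$ coordinates. A bounded function $D:\Omega^k\to\R$ is a \emph{pseudo-density of order $j$} if $\E[Dg^2]\ge0$ for every real $g$ of degree at most $j-1$.
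\end{definition}

The first ingredient converts a pseudo-density of order $j$ into a lower bound with exponent $j$. It is a sharpened form of the argument of \cite{LRS} and is proved in the Appendix.

\begin{lemma}\label{lem:rank}
Let $1\le j\le k\le d$ and $0<\gamma\le1$. Let $f:\Omega^k\to[0,\infty)$, and let $D$ be a pseudo-density of order $j$, with
\[
\E f\le1,\qquad|D|\le1,\qquad Df\ge-1,\qquad\E[Df]\le-\gamma .
\]
Suppose $f(x_S)=\langle A_S,B_x\rangle$ for all $S\in\binom{[d]}k$ and $x\in\Omega^d$, where $A_S,B_x\in\psd r$. Then
\[
r\ge\frac{\gamma^2}{576}\binom kj^{-1}\Bigl(\frac d{kt}\Bigr)^j,\qquad\text{where }t=\Bigl\lceil\frac5\gamma\log\frac{2d^k}\gamma\Bigr\rceil .
\]
\end{lemma}

The second ingredient is the heart of the matter and is proved in Section~\ref{sec:lattice}.

\begin{prop}\label{prop:gadget}
For every integer $L\ge1$ there exist an integer $N$, a real quadratic polynomial $Q$ that is nonnegative on $\Z^N$, a bounded function $\lambda:\Z^N\to\R$ with $\lambda Q\ge-1$, a probability measure $\mu$ on a set $\Omega\subseteq\Z^N$ with mean zero and finite second moment, and a constant $c>0$, with the following properties. For every $k\ge1$, writing $\sigma=z_1+\dots+z_k$ for $z\in\Omega^k$,
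\begin{enumerate}[\upshape (i)]
\item $\lambda(\sigma)$ is a pseudo-density of order $k+1-\lceil k/L\rceil$;
\item $\E[\lambda(\sigma)Q(\sigma)]\le-ck^{-N/2}$.
\end{enumerate}
\end{prop}

For $L=k$ this shows that $Q(z_1+\dots+z_k)$, although it is nonnegative and involves only pairwise interactions, is not a sum of squares of functions of degree $k-1$.

\begin{proof}[Proof of Theorem~\ref{thm:size}]
The first inequality in \eqref{eq:main} is Proposition~\ref{prop:slice}. Take the data of Proposition~\ref{prop:gadget}. There is $C\ge1$, depending only on $L$, with $|\lambda|\le C$ and $\E Q(\sigma)\le Ck$. Then
\[
f=\frac{Q(\sigma)}{Ck},\qquad D=\frac{\lambda(\sigma)}C,\qquad\gamma=\frac c{C^2}k^{-N/2-1},\qquad j=k+1-\lceil k/L\rceil
\]
satisfy the conditions on $f$ and $D$ in Lemma~\ref{lem:rank}.

Fix $x\in\Omega^d$. Since $Q$ is quadratic, $Q(\sum_{i\in S}x_i)$ is an affine function of $\one_S\one_S^\tp$. This function is nonnegative at the vertices of $\clq dk$, so its minimum over $\clq dk$ is nonnegative. Apply Lemma~\ref{lem:factor}, place the blocks along a diagonal, and add one block of order $1$ for that minimum. This gives $f(x_S)=\langle A_S,B_x\rangle$ with $r=\sxc(\clq dk)+1\le2\sxc(\clq dk)$.

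In Lemma~\ref{lem:rank} we now have $1/\gamma\le k^{C'}$ and $t\le k^{C'}\log d$, with $C'$ depending only on $L$. Also $\binom kj\le k^j$. As $k\ge2$ and $j\ge1$, all remaining factors can be absorbed into $k^{C_Lj}$, which proves \eqref{eq:main}.

For (i), take $L=k$ and use \eqref{eq:upper}. For (ii), fix $L$. Since $j\ge(1-1/L)k$, we get $\log\sxc(K)\ge(1-1/L-o(1))\,k\log d$. Now use $\binom dk\le d^k$ and \eqref{eq:upper}, and let $L\to\infty$.
\end{proof}

For fixed $k$, the bound survives an error that does not shrink with $d$.

\begin{theorem}\label{thm:robust}
For every $k\ge2$ there are $\epsilon,c_k>0$ such that, for all $d\ge k$, every convex cone $K$ with
\[
\fw dk\subseteq K\subseteq\{X:X+\epsilon\Diag(X)\in\fw dk\}
\]
has $\sxc(K)\ge c_k(d/\log d)^k$. The same bound holds for $K^*$.
\end{theorem}
\begin{proof}
All constants in this proof depend only on $k$. Use Proposition~\ref{prop:gadget} with $L=k$. Let $\psi(w)=w$ if $\|w\|\le\rho$ and $\psi(w)=0$ otherwise, and put
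\[
f(z)=Q\bigl(\psi(z_1)+\dots+\psi(z_k)\bigr)+\delta .
\]
By dominated convergence we can fix $\rho$ large and $\delta>0$ small so that $\E[\lambda(\sigma)f]<0$. The function $f$ is bounded and at least $\delta$.

Write $Q(w)=w^\tp Fw+b^\tp w+Q(0)$ with $F$ symmetric. For $x\in\Omega^d$, let $Y_0$ be the matrix with entries $\psi(x_p)^\tp F\psi(x_q)$, with $b^\tp\psi(x_p)+(Q(0)+\delta)/k$ added to the $p$th diagonal entry. Its entries are bounded by a constant. For any $M$, the matrix $Y=Y_0+M(kI-\one\one^\tp)$ satisfies
\[
\one_S^\tp Y\one_S=f(x_S)\ge\delta .
\]
Write $u\in\R^S$ as $a\one_S/\sqrt k+u'$ with $u'\perp\one_S$. For some constant $C$ and a sufficiently large constant $M$,
\[
u^\tp Yu\ge\frac\delta ka^2-2C|a|\,\|u'\|+(Mk-C)\|u'\|^2\ge\frac\delta{2k}\|u\|^2 .
\]
Hence $Y'=Y-\frac\epsilon{1+\epsilon}\Diag(Y)$ lies in $(\fw dk)^*$ for a small constant $\epsilon$. For $X\in K$ we get $\langle X,Y\rangle=\langle X+\epsilon\Diag(X),Y'\rangle\ge0$.

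Thus $Y\in K^*$, while $\one_S\one_S^\tp\in K\subseteq K^{**}$. By Lemma~\ref{lem:factor}, a lift of $K$ or of $K^*$ gives a factorization of $f(x_S)$ of the same size. Apply Lemma~\ref{lem:rank}, with $j=k$ and constant $\gamma$, to small positive multiples of $f$ and $\lambda(\sigma)$.
\end{proof}

\section{Cone of nonnegative quadratics on a lattice}\label{sec:lattice}

We now prove Proposition~\ref{prop:gadget}. The plan is as follows. After a Fourier transform, a square of small degree in $z_1,\dots,z_k$ becomes an average of squares of functions of $\sigma$ whose frequencies form few clusters. In a sum of squares equal to $Q$, such functions would have to vanish at the zeros of $Q$ and grow at most linearly. We construct $Q$ so that they would then also vanish at a point where $Q$ does not.

\subsection{A quadratic with many zeros}
Define directed graphs $\mathcal G_1,\mathcal G_2,\dots$ as follows. The graph $\mathcal G_1$ is a single vertex. To form $\mathcal G_{n+1}$, take disjoint copies of $\mathcal G_1,\dots,\mathcal G_n$. For each choice of vertices $p_1\in\mathcal G_1,\dots,p_n\in\mathcal G_n$, add a new vertex $q$ and the arcs $p_i\to q$. These are Zykov's graphs \cite{Zyk}. An orientation of them with unique directed paths was used by Kierstead and Trotter \cite{KT}.

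\begin{lemma}\label{lem:zykov}
The graph $\mathcal G_n$ has the following properties.
\begin{enumerate}[\upshape (i)]
\item It is acyclic, and there is at most one directed path from any vertex to any other.
\item Let $H$ be a complex matrix with rows and columns indexed by its vertices. If all $H_{qq}\ne0$, and $H_{pq}=0$ for every arc $p\to q$, then $H$ has rank at least $n$.
\end{enumerate}
\end{lemma}
\begin{proof}
Both claims are clear for $\mathcal G_1$. Assume them for $\mathcal G_1,\dots,\mathcal G_n$. The new vertices of $\mathcal G_{n+1}$ have no outgoing arcs, and each receives one arc from each copy. This gives (i).

The rows of $H$ indexed by the copy of $\mathcal G_i$ span a space of dimension at least $i$. We can therefore pick $p_1,\dots,p_n$, one from each copy in turn, with linearly independent rows. These rows vanish in the column of the corresponding new vertex $q$, and row $q$ does not. So the rank is at least $n+1$.
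\end{proof}

\begin{lemma}\label{lem:quadratic}
For every $n\ge1$ there are $N$, a quadratic polynomial $Q\ge0$ on $\Z^N$ with $Q(0)=1$, and a finite set $Z\subseteq\Z^N$ of zeros of $Q$, with the following property. If $h:\Z^N\to\mathbb C$ vanishes on $Z$ and its translates span a space of dimension less than $n$, then $h(0)=0$.
\end{lemma}
\begin{proof}
Identify the vertex set of $\mathcal G_n$ with $[N]$ and let
\[
Z=\{e_q-e_p:p\to q\text{ is an arc}\}.
\]
For $h$ as in the statement, put $H_{pq}=h(e_q-e_p)$. Each row of $H$ is a restriction of a translate of $h$, so $H$ has rank less than $n$. It vanishes on the arcs and has $h(0)$ along the diagonal. Lemma~\ref{lem:zykov}(ii) forces $h(0)=0$.

It remains to construct $Q$. Order $[N]$ by writing $p\le q$ if there is a directed path from $p$ to $q$. For comparable $p,q$, let $\dist(p,q)$ be the length of the unique directed path between them, and put $\dist(p,q)=0$ otherwise. An \emph{up-set} is a set $U$ such that $p\in U$ and $p\le q$ imply $q\in U$. Write $w(U)=\sum_{p\in U}w_p$ and define
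\begin{align*}
Q_0(w)&=1-\frac12\sum_{p,q}w_pw_q\bigl(\dist(p,q)^2-2\dist(p,q)\bigr),\\
Q_1(w)&=w([N])^2+\sum_{\text{up-sets }U}w(U)\bigl(w(U)-1\bigr).
\end{align*}
Both vanish on $Z$, and $Q_0(0)=1$, $Q_1(0)=0$. On $\Z^N$ the polynomial $Q_1$ takes nonnegative integer values. Its quadratic part is positive definite, since each $w_p$ is a difference of two of the forms $w(U)$. So there is $M$ with $|Q_0|\le MQ_1$ at all lattice points where $Q_1\ne0$. We take $Q=Q_0+MQ_1$, and have only to check that $Q_0(w)\ge0$ when $w\in\Z^N$ and $Q_1(w)=0$.

For such $w$ we have $w([N])=0$, and $w(U)\in\{0,1\}$ for every up-set $U$. We claim that the support of $w$ is totally ordered. Suppose $p,q$ are incomparable and $w_p,w_q\ne0$. Let $U$ consist of the vertices strictly above $p$ or strictly above $q$. Adding $p$, $q$ or both to $U$ gives an up-set, so
\[
w(U),\quad w(U)+w_p,\quad w(U)+w_q,\quad w(U)+w_p+w_q
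\]
all lie in $\{0,1\}$. If $w(U)=0$ the last number is $2$, and if $w(U)=1$ it is $-1$. This contradiction proves the claim.

The support of $w$ thus lies on one directed path. Let $t_p\in\{0,1,2,\dots\}$ be the position of $p$ on this path; from here on, sums over $p,q$ run over the support. By Lemma~\ref{lem:zykov}(i), $\dist(p,q)=|t_p-t_q|$. Put $\ell=\sum_pw_pt_p$. Since $\sum_pw_p=0$, any real numbers $a_p$ satisfy
\begin{equation}\label{eq:variance}
-\frac12\sum_{p,q}w_pw_q(a_p-a_q)^2=\Bigl(\sum_pw_pa_p\Bigr)^2 .
\end{equation}
Taking $a_p=t_p$ gives $-\frac12\sum w_pw_q\dist(p,q)^2=\ell^2$.

Next, for an integer $\tau\ge1$, take $a_p=1$ if $t_p\ge\tau$ and $a_p=0$ otherwise. The sum $W_\tau=\sum_{t_p\ge\tau}w_p$ equals $w(U)$ for the up-set generated by the vertices occurring in it. Hence $W_\tau^2=W_\tau$. Summing \eqref{eq:variance} over $\tau$ gives
\[
-\frac12\sum_{p,q}w_pw_q\dist(p,q)=\sum_{\tau\ge1}W_\tau^2=\sum_{\tau\ge1}W_\tau=\ell .
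\]
Therefore $Q_0(w)=1+\ell^2-2\ell=(\ell-1)^2\ge0$.
\end{proof}

Nonnegative quadratics on lattices, and penalties such as $Q_1$, are familiar from the theory of hypermetrics and Delaunay polytopes \cite{DezL}.

\subsection{Functions with few frequencies}
Fix $L$, and take $N,Q,Z$ from Lemma~\ref{lem:quadratic} with $n=2L+1$. Since $\sum_{w\in\Z^N}(1+\|w\|)^{-N-1}$ converges, there is $c_0>0$ such that
\begin{equation}\label{eq:omega}
\omega(w)\coloneqq c_0(1+\|w\|)^{-N-3}\qquad\text{satisfies}\qquad\sum_{w\in\Z^N}\omega(w)Q(w)\le\frac12 .
\end{equation}

\begin{lemma}\label{lem:band}
There are $\Lambda,\eta>0$ such that
\[
|h(0)|^2\le\Lambda\sum_{w\in Z}|h(w)|^2+\sum_{w\in\Z^N}\omega(w)|h(w)|^2
\]
for every complex $h\in\ell^1(\Z^N)$ whose Fourier transform vanishes outside a union of $L$ balls of radius $\eta$.
\end{lemma}
\begin{proof}
Otherwise, for each integer $l\ge1$ there is a function $h_l$, with $\hat h_l$ supported in $L$ balls of radius $1/l$, such that
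\[
h_l(0)=1,\qquad\sum_{w\in Z}|h_l(w)|^2<\frac1l,\qquad\sum_w\omega(w)|h_l(w)|^2<1 .
\]
In particular $|h_l|\le\omega^{-1/2}$. Pass to a subsequence along which the centers of the balls converge and $h_l$ converges pointwise to a function $h$. Then $h(0)=1$, $h$ vanishes on $Z$, and $\sum\omega|h|^2\le1$ by Fatou's lemma.

The bound $\omega^{-1/2}$ has polynomial growth, so $\hat h_l\to\hat h$ as distributions on $\T^N$. Hence $\hat h$ is supported on at most $L$ points. It is then a finite combination of derivatives of point masses, which means that
\[
h(w)=\sum_ap_a(w)\exp(\mathrm i\,\theta_a^\tp w),
\]
with at most $L$ distinct points $\theta_a\in\T^N$ and polynomials $p_a$.

Let $\kappa$ be the largest degree of the $p_a$. Expand the sum of $|h(w)|^2$ over the lattice points of $[-\rho,\rho]^N$. For large $\rho$, the diagonal terms contribute at least a positive constant times $\rho^{N+2\kappa}$. Each cross term is $O(\rho^{N+2\kappa-1})$, by summation by parts in a coordinate where its two frequencies differ. On the other hand, $\sum\omega|h|^2\le1$ shows that the whole sum is $O(\rho^{N+3})$. Thus $\kappa\le1$.

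It follows that all translates of $h$ lie in the span of the functions $p_a(w)\exp(\mathrm i\,\theta_a^\tp w)$ and $\exp(\mathrm i\,\theta_a^\tp w)$. There are at most $2L<n$ of these. Lemma~\ref{lem:quadratic} gives $h(0)=0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gadget}]
Put $\lambda=\Lambda\one_Z+\omega-\one_{\{0\}}$. This function is bounded, and
\begin{equation}\label{eq:lambdaQ}
\lambda Q=\omega Q-\one_{\{0\}}\ge-1 .
\end{equation}
Choose $\phi$ on $\Z^N$ with $\sum|\phi|^2=1$ such that $\hat\phi$ is smooth, even, nonnegative, and supported in the ball of radius $\eta/2$ about $0$. Then $\phi$ is real, even and rapidly decreasing. Let $\mu=\phi^2$ and $\Omega=\{w:\phi(w)\ne0\}$. The measure $\mu$ has mean zero and finite second moment.

(i) Let $m=\lceil k/L\rceil$ and let $g:\Omega^k\to\R$ have degree at most $k-m$. Put
\[
\Psi(z)=g(z)\phi(z_1)\cdots\phi(z_k),
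\]
extended by zero to a summable function on $(\Z^N)^k$. A summand of $g$ that does not depend on $z_i$ contributes to $\hat\Psi$ a term with the factor $\hat\phi(\xi_i)$. So $\hat\Psi(\xi_1,\dots,\xi_k)=0$ unless at least $m$ of the $\xi_i$ are within $\eta/2$ of $0$. For $\xi\in(\T^N)^k$, define
\[
h_\xi(w)=\sum_{z_1+\dots+z_k=w}\Psi(z)\exp\Bigl(-\mathrm i\sum_{i=1}^k\xi_i^\tp z_i\Bigr),\qquad\text{so that}\qquad\hat h_\xi(\theta)=\hat\Psi(\xi_1+\theta,\dots,\xi_k+\theta).
\]
Each $\theta$ with $\hat h_\xi(\theta)\ne0$ is within $\eta/2$ of $-\xi_i$ for at least $m$ indices $i$. Two such points at distance greater than $\eta$ use disjoint sets of indices. A maximal family of such points at pairwise distances greater than $\eta$ therefore has at most $k/m\le L$ members, and $\hat h_\xi$ vanishes outside the balls of radius $\eta$ about them.

By Lemma~\ref{lem:band}, $\sum_w\lambda(w)|h_\xi(w)|^2\ge0$ for every $\xi$. Parseval's identity gives $\int|h_\xi(w)|^2\,d\xi=\sum_{z_1+\dots+z_k=w}\Psi(z)^2$. Integrating over $\xi$, we obtain
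\[
0\le\sum_z\lambda(z_1+\dots+z_k)\Psi(z)^2=\E[\lambda(\sigma)g^2].
\]

(ii) Let $\mu_k$ be the distribution of $\sigma$. Its Fourier transform $(\hat\phi*\hat\phi)^k$ is nonnegative, so $\mu_k(w)\le\mu_k(0)$ for all $w$. By Chebyshev's inequality, half the mass of $\mu_k$ lies in a ball of radius $O(\sqrt k)$, which contains $O(k^{N/2})$ lattice points. Hence $\mu_k(0)\ge2ck^{-N/2}$ for some $c>0$ independent of $k$. By \eqref{eq:omega} and \eqref{eq:lambdaQ},
\[
\E[\lambda(\sigma)Q(\sigma)]=\sum_w\mu_k(w)\omega(w)Q(w)-\mu_k(0)\le-\tfrac12\mu_k(0)\le-ck^{-N/2}.\qedhere
\]
\end{proof}

\section{Sum-of-squares cone}

Let $k\mathsf{SOS}_{n,\nu}$ be the cone of sums of squares of polynomials in $n$ variables, each of degree at most $\nu$ and with at most $k$ terms. These are the $k\mathsf{DDSOS}$ polynomials of \cite{DL}; for $k=2$ they are the SDSOS polynomials of \cite{AM}. The cone is a linear image of $\fw dk$ with $d=\binom{n+\nu}\nu$. A linear image can have much smaller lifts than the original cone, but this one does not.

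\begin{theorem}\label{thm:sos}
Fix $k\ge2$ and $\nu\ge1$. There are $c,C>0$ such that, for all large $n$,
\[
c\,\frac{n^{k\nu}}{(\log n)^k}\le\sxc(k\mathsf{SOS}_{n,\nu})\le C\,n^{k\nu}.
\]
\end{theorem}
\begin{proof}
The upper bound follows from \eqref{eq:upper}. Let $b=\lfloor n/(k\nu)\rfloor$. By Theorem~\ref{thm:size}(i), it suffices to exhibit $\clq{b^\nu}k$ as a linear image of an affine slice of $k\mathsf{SOS}_{n,\nu}$.

Label $k\nu b$ of the variables as $x_{g,a,i}$, with $g\in[k]$, $a\in[\nu]$, $i\in[b]$. Let $\mathcal M$ be the set of monomials
\[
m_{g\alpha}=x_{g,1,\alpha_1}\cdots x_{g,\nu,\alpha_\nu},\qquad g\in[k],\ \alpha\in[b]^\nu .
\]
At a point of the convex hull of their exponents, the total degree in $x_{g,a,1},\dots,x_{g,a,b}$ is a number $\tau_g\ge0$ independent of $a$, and $\sum_g\tau_g=1$. So the only lattice points of this convex hull are the exponents of $\mathcal M$.

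Restrict to those $p\in k\mathsf{SOS}_{n,\nu}$ that lie in the span of the products of two members of $\mathcal M$. If $p=\sum q_l^2$, then the Newton polytope of each $q_l$ lies in half that of $p$ \cite{Rez}. Hence $p=m^\tp Am$, where $m$ lists $\mathcal M$ and $A\in\fw{kb^\nu}k$. The monomials $m_{g\alpha}^2$, and $m_{g\alpha}m_{g'\beta}$ for $g\ne g'$, factor in only one way into two members of $\mathcal M$. The corresponding entries of $A$ are therefore linear functions of $p$, and we may impose the affine conditions
\[
\tr(A)=k,\qquad\sum_{g\ne g',\ \alpha\ne\beta}A_{g\alpha,g'\beta}=k(k-1).
\]
A vector $u$ with at most $k$ nonzero entries satisfies
\[
\sum_{g\ne g',\ \alpha\ne\beta}u_{g\alpha}u_{g'\beta}\le\Bigl(\sum|u_{g\alpha}|\Bigr)^2-\|u\|^2\le(k-1)\|u\|^2 .
\]
For $u\ne0$, equality holds throughout exactly when $u$ has $k$ equal nonzero entries, in positions with distinct $g$ and distinct $\alpha$. So the slice is the convex hull of the polynomials $(m_{1\alpha^1}+\dots+m_{k\alpha^k})^2$ with $\alpha^1,\dots,\alpha^k$ distinct. The linear map $p\mapsto X$ given by
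\[
X_{\alpha\alpha}=\sum_gA_{g\alpha,g\alpha},\qquad X_{\alpha\beta}=\sum_{g\ne g'}A_{g\alpha,g'\beta}\quad(\alpha\ne\beta)
\]
sends this polynomial to $\one_S\one_S^\tp$, where $S=\{\alpha^1,\dots,\alpha^k\}$. The image of the slice is thus $\clq{b^\nu}k$.
\end{proof}

\section{Symmetric cones, completely positive cone and norm cones}

Not every higher-order cone needs a large lift. For instance, the hierarchy of the $\ell_1$-norm cone collapses \cite{DL}. The matrix cones below behave differently. In each case $X_S$ denotes a $d\times d$ matrix supported on $S\times S$, and sums run over $S\in\binom{[d]}k$.

\begin{theorem}\label{thm:other}
Fix $k\ge2$, and let $K$ be one of the following:
\begin{enumerate}[\upshape (i)]
\item the cone of sums $\sum X_S$ with each $X_S$ Hermitian positive semidefinite over $\mathbb C$, or over the quaternions;
\item for $k\le4$, the cone of sums $\sum X_S$ with each $X_S$ completely positive;
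\item the cone of pairs $(t,\sum X_S)$ with $X_S\in\mathbb S^d$ and $\sum\|X_S\|_*\le t$, where $\|\cdot\|_*$ is the nuclear norm.
\end{enumerate}
Then $c_k(d/\log d)^k\le\sxc(K)\le4k\binom dk$.
\end{theorem}
\begin{proof}
In each case we reduce the lower bound to Theorem~\ref{thm:size}(i).

(i) Taking real parts of the entries maps $K$ onto $\fw dk$. Each constraint on $X_S$ is a real semidefinite constraint of order $2k$ or $4k$.

(ii) Proposition~\ref{prop:slice} applies to $K$. A matrix of order $k\le4$ is completely positive exactly when it is positive semidefinite and entrywise nonnegative \cite{MM}. This gives a lift of size $(k+\binom k2)\binom dk$.

(iii) We have $\tr(X_S)\le\|X_S\|_*$, with equality exactly when $X_S\in\psd d$. So the slice $\{(t,X)\in K:t=\tr(X)\}$ projects onto $\fw dk$. Conversely, $K$ consists of the pairs $(t,X^+-X^-)$ with $X^\pm\in\fw dk$ and $t\ge\tr(X^++X^-)$. This gives a lift of size $2k\binom dk+1$.
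\end{proof}

\section{Appendix}

Two lemmas about factorizations remain to be proved.

\begin{proof}[Proof of Lemma~\ref{lem:factor}]
Write $K=\pi(\mathcal L\cap\mathcal C)$, where $\mathcal C=\prod_i\psd{s_i}$. Let $\mathcal F$ be the smallest face of $\mathcal C$ that contains $\mathcal L\cap\mathcal C$. It is isometric to a product of semidefinite cones, so it is self-dual in its span, and $\mathcal L$ meets its relative interior. Strong conic duality in that span gives, for each $Y$ with finite infimum, a point $B\in\mathcal F$ such that
\[
\langle\pi(A),Y\rangle-\inf_{X'\in K}\langle X',Y\rangle=\langle A,B\rangle\qquad\text{for all }A\in\mathcal L\cap\mathcal C .
\]
Let $B(Y)$ be such a point, and let $A(X)\in\mathcal L\cap\mathcal C$ be a preimage of $X$. Both requirements are semialgebraic, so both choices can be made semialgebraically \cite[Chapter~6]{vdD}.
\end{proof}

The next proof follows the two steps of \cite{LRS}: replace $B_x$ by the square of a matrix of low degree, then restrict to a random set $S$. We normalize the factors so that only one power of $r$ is lost.

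We use the Efron--Stein decomposition \cite[Section~8.3]{OD}. A bounded function $R$ on $\Omega^d$ is a sum $\sum_{T\subseteq[d]}R_T$, where $R_T$ is bounded and depends only on $x_T$. Components with different $T$, of the same function or of different functions, are orthogonal. If $R$ has degree at most $s$, then $R_T=0$ for $|T|>s$. For matrices this applies entrywise.

\begin{proof}[Proof of Lemma~\ref{lem:rank}]
Let $S$ be uniform in $\binom{[d]}k$ and independent of $x$. We may assume that $r$ is minimal. Diagonal factors show that $r\le\binom dk\le d^k$.

\emph{Normalization.} The matrix $\E A_S$ is invertible, since otherwise we could compress all factors to its range. As $\E\langle\E A_S,B_x\rangle=\E f\le1$, the matrix $\E B_x$ exists. It too is invertible by minimality. After a congruence we may assume $\E B_x=I$, and then $\tr(A_S)=\E f\le1$ for every $S$. Put $W=\E A_S+I/r$. Replace $A_S$ by $W^{-1/2}A_SW^{-1/2}$ and $B_x$ by $W^{1/2}B_xW^{1/2}$. The new factors satisfy
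\begin{equation}\label{eq:normal}
\E A_S\preceq I,\qquad A_S\preceq W^{-1}\preceq rI,\qquad\E\tr(B_x)=\tr(W)\le2 .
\end{equation}

\emph{A square of low degree.} Let $H(x)=\E_S[D(x_S)A_S]$. It has degree at most $k$, and $-I\preceq H\preceq I$. The random variable
\[
\bigl\langle H(x)+\tfrac\gamma4I,B_x\bigr\rangle=\E_S[D(x_S)f(x_S)]+\tfrac\gamma4\tr(B_x)
\]
is at least $-1$ and has mean at most $-\gamma/2$. It is therefore negative with probability at least $\gamma/2$. When it is negative, $H(x)$ has an eigenvalue below $-\gamma/4$. Since $I-H\succeq0$, for all integers $s\ge1$ we have
\[
m_s\coloneqq\E\tr\bigl((I-H)^s\bigr)\ge\frac\gamma2\Bigl(1+\frac\gamma4\Bigr)^s .
\]
Jensen's inequality for a random eigenvalue of $I-H$ gives $m_{s+1}/r\ge(m_s/r)^{1+1/s}$. By the choice of $t$,
\[
\frac{m_{2t+1}}{m_{2t}}\ge\Bigl(1+\frac\gamma4\Bigr)\Bigl(\frac\gamma{2r}\Bigr)^{1/(2t)}\ge\Bigl(1+\frac\gamma4\Bigr)\exp\Bigl(-\frac\gamma{10}\Bigr)\ge1+\frac\gamma8 .
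\]
Let $R=(I-H)^t/\sqrt{m_{2t}}$ and $G_S=A_S^{1/2}$. Then $R$ has degree at most $kt$, $\E\|R\|^2=1$, and
\begin{equation}\label{eq:negative}
\E\bigl[D(x_S)\|G_SR(x)\|^2\bigr]=\E\tr(HR^2)=1-\frac{m_{2t+1}}{m_{2t}}\le-\frac\gamma8 .
\end{equation}

\emph{Restriction to $S$.} Write $R=R_S'+R_S''$, where $R_S''$ is the sum of the components $R_T$ with $|T\cap S|\ge j$. Define $a,b\ge0$ by $a^2=\E\|G_SR_S'\|^2$ and $b^2=\E\|G_SR_S''\|^2$. By orthogonality and \eqref{eq:normal},
\[
a^2+b^2=\E\|G_SR\|^2\le\E\|R\|^2=1 .
\]
Fix $S$ and the coordinates of $x$ outside $S$. Each entry of $G_SR_S'$ then has degree at most $j-1$ in $x_S$. Hence $\E[D(x_S)\|G_SR_S'\|^2]\ge0$. Expanding the square in \eqref{eq:negative}, and using $|D|\le1$ and the Cauchy--Schwarz inequality, we get
\[
\frac\gamma8\le2ab+b^2\le3b .
\]
Finally, for $|T|\le kt$, a union bound over the $j$-element subsets of $S$ gives
\[
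\Pr\bigl(|T\cap S|\ge j\bigr)\le\binom kj\binom{|T|}j\binom dj^{-1}\le\binom kj\Bigl(\frac{kt}d\Bigr)^j .
\]
Since $A_S\preceq rI$, we conclude that
\[
\frac{\gamma^2}{576}\le b^2\le r\sum_T\Pr\bigl(|T\cap S|\ge j\bigr)\,\E\|R_T\|^2\le r\binom kj\Bigl(\frac{kt}d\Bigr)^j.\qedhere
\]
\end{proof}

\end{document}
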